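\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The worst-case probability of an atypical Huffman codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a finite source have letter probabilities $p_i$ and binary Huffman
codeword lengths $l_i$. Let $P_m^+$ and $P_m^-$ be the probabilities that
$l_i>-\log p_i+m$ and that $l_i<-\log p_i-m$. We determine the supremum of
each over all sources, for every real $m\geq0$. The first is $1/F_{L+1}$,
where $F_n$ denotes the Fibonacci numbers and $L$ is the least positive
integer with $2^L/F_{L+1}>2^m$. The second is read off from the binary
expansion of $2^m$ and equals $2^{-m-1}$ for $m\geq\log(3/2)$. For $m\geq2$
we also determine the supremum of $P_m^+$ under any upper limit on the
largest letter probability $p_{\max}$. For $m\geq1$, the factor $4$ in
Schack's bound $P_m^+<4\cdot2^{-c(m-2)}$, $c\approx2.27$, can be replaced by
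$p_{\max}$. Moreover, $|l_i+\log p_i|\leq1$ outside a set of probability less
than $2p_{\max}$.
\end{abstract}

\section*{Introduction}

A Maxwell demon pays for each bit that it erases from its memory
\cite{Landauer,Bennett}, so the length of its record of an observed state is
a thermodynamic cost \cite{Zurek}. A Huffman code \cite{Huffman} minimizes
the mean of this cost. The cost in a single run is harder to describe,
because the length $l_i$ given to a state of probability $p_i$ depends on the
entire distribution. Katona and Nemetz \cite{Katona} showed that $l_i$ can be
as large as about $-1.44\log p_i$, the extreme cases being governed by the
Fibonacci numbers; see also \cite{AbuMostafa}. (Logarithms are to base 2.)
Schack \cite{Schack} proved that large deviations from $-\log p_i$ are
nevertheless improbable. With $P_m^\pm$ as in the abstract, his bounds are
\begin{equation}\label{old}
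P_m^-<2^{-m},\qquad P_m^+<4\cdot2^{-c(m-2)},
\end{equation}
where $c=\log g/(1-\log g)\approx2.27$ and $g=(1+\sqrt5)/2$. The second bound
is his main result. It is informative for $m>2.88$.

We know of no later improvement of (\ref{old}), although related quantities
have been studied in detail. The mean of $l_i+\log p_i$ is at most
$p_{\max}+0.0861$ by a theorem of Gallager \cite{Gallager}, which was
sharpened by Manstetten \cite{Manstetten} among others. Szpankowski
\cite{Szpankowski}, building on work of Stubley, found the asymptotics of
this mean for long blocks from a binary memoryless source. The maximum of
$l_i+\log p_i$ is minimized by codes that round $-\log p_i$ up or down
according to a threshold \cite{Drmota}, and tight bounds on that minimum are
known \cite{Baer}. Those codes, however, need not be Huffman codes.

In this note we replace both bounds in (\ref{old}) by the exact suprema, for
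all $m\geq0$ (Theorems 1 and 2). For $m=3$ and $m=4$, for instance,
(\ref{old}) bounds $P_m^+$ by about $0.83$ and $0.17$, while the suprema are
$1/55$ and $1/233$. We then take $p_{\max}$ into account. For $m\geq2$ we
find the supremum of $P_m^+$ under any constraint $p_{\max}\leq\beta$
(Theorem 3). For $m\geq1$ we bound both tails by multiples of $p_{\max}$
(Theorem 4). Finally, $l_i+\log p_i$ stays in a single interval of length
one, except with probability less than $3p_{\max}$ (Theorem 5). For a system
of many independent copies of a subsystem, $p_{\max}$ is exponentially small
in the number of copies. The demon's record then has length within one bit of
$-\log p_i$ with overwhelming probability.

\section*{Results}

A source has $N\geq2$ letters, all of positive probability, and ties in
Huffman's algorithm may be broken in any way. Suprema are taken over all $N$,
all sources, and all their Huffman codes. We identify a code with its binary
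tree. The root is on level $0$, the $i$-th letter is a leaf on level $l_i$,
and the probability $p(x)$ of a node $x$ is the total probability of the
leaves in its subtree. Level $h$ is {\it full\/} if it has $2^h$ nodes. By
Gallager's theorem \cite{Gallager}, a tree is a Huffman tree iff it has the
{\it sibling property\/}: the nodes other than the root form sibling pairs,
and they can be arranged by nonincreasing probability so that each pair
occupies consecutive places. We use two facts about Huffman trees.
\begin{itemize}
\item[(A)] A node is at least as probable as every node on a deeper level.
\item[(B)] Given two distinct sibling pairs, both members of one pair are at
least as probable as both members of the other.
\end{itemize}
If (A) failed, exchanging two subtrees would lower the mean length. Fact (B)
follows from the sibling property. By (A), a non-terminal node is at most
twice as probable as any node on its own level.

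The Fibonacci numbers are $F_{-1}=1$, $F_0=0$, $F_{n+1}=F_n+F_{n-1}$. The
definition of $c$ is equivalent to $(2/g)^c=g$. Throughout, $m\geq0$ is real.

{\parindent=0pc \parskip=6pt

{\it Definition\/}: The {\it ratio\/} of a level-$n$ node $x$ is
$r(x)=2^np(x)$. As in \cite{Schack}, $x$ has property $X_m^+$ iff $r(x)>2^m$,
and property $X_m^-$ iff $r(x)<2^{-m}$. Fix one of these properties. A node
is {\it clear\/} if neither it nor any of its ancestors has the property. It
is an {\it entry node\/} if it has the property and its parent is clear.

The ratio of a parent is the mean of the ratios of its children. The root has
ratio $1$ and is clear. Each letter with the property therefore lies in the
subtree of an entry node, so $P_m^\pm$ is at most the total probability of
the entry nodes. In proving upper bounds we may assume that an entry node
exists.

{\it Lemma 1\/}: (i) On each level, at most one node has the property while
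its parent does not. In particular, the entry nodes lie on distinct levels,
and we order them by increasing level.

(ii) The sibling of an entry node is clear. Among the clear nodes of its
level, it has the largest probability in the case of $X_m^+$ and the smallest
in the case of $X_m^-$.

(iii) If the first entry node for $X_m^-$ is on level $n$, then
$P_m^-<2^{1-n-m}$.

(iv) An entry node $x$ for $X_m^+$ and all later entry nodes together have
smaller probability than the parent of $x$.

{\it Proof\/}: Suppose that $x$ has property $X_m^+$ and its parent does not.
Then the sibling $y$ of $x$ lacks the property. Let $z,z'$ be another sibling
pair on the same level whose parent lacks the property. One of $z,z'$ lacks
it too and so is less probable than $x$. By (B), $p(z),p(z')\leq p(y)$, and
hence both lack it. This proves (i) and (ii) for $X_m^+$. For $X_m^-$,
reverse the inequalities.

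By (i), $P_m^-<\sum_{j\geq n}2^{-j-m}$, which is (iii).

For (iv), let $x=x_1,\dots,x_s$ be the entry nodes in question, with siblings
$y_1,\dots,y_s$. The parent of $x_{j+1}$ lies in the subtree of a clear node
on the level of $x_j$. Thus (ii) gives $p(x_{j+1})+p(y_{j+1})\leq p(y_j)$.
Adding these inequalities yields
$\sum_jp(x_j)\leq p(x_1)+p(y_1)-p(y_s)$. \hfill$\Box$

{\it Definition\/}: For $m<1$, let $2^m=\sum_{i\geq0}b_i2^{-i}$ be the binary
expansion with infinitely many zeros, so that $b_0=1$. Let $J$ be the least
$j\geq1$ with $b_{j-1}=b_j=1$, or $J=\infty$ if there is none. Put
$\tau(m)=\sum_{0\leq i\leq J}b_i2^{-i}$. In words, the expansion is cut off
after its first two consecutive ones. For $m\geq1$, put $J=1$ and
$\tau(m)=3/2$.

{\it Theorem 1\/}: For every $m\geq0$,
\[
\sup P_m^-=2^{-m}\,(2-\tau(m)).
\]
In particular, $\sup P_m^-=2^{-m-1}$ for $m\geq\log(3/2)$.

{\it Proof\/}: Write $\rho=2^mr$, so that $X_m^-$ means $\rho<1$. Put
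$\xi_0=2^m$ and, for $1\leq i<J$,
\[
\xi_i=2\xi_{i-1}-1-b_i=1+\sum_{j>i}b_j2^{i-j}\in[1,2).
\]
If $J$ is finite, then $\xi_{J-1}\geq3/2$. Let $E^*$ consist of the indices
$1\leq i<J$ with $b_i=0$, together with $J$ if it is finite. Then
$\sum_{i\in E^*}2^{-i}=2-\tau(m)$. Also, if $1\leq i<J$ and $b_i=1$, then
$i-1\in E^*$.

Let $E$ be the set of levels containing an entry node. By Lemma 1(i),
$P_m^-\leq2^{-m}\sum_{i\in E}2^{-i}$. If all clear nodes on level $i-1$ have
$\rho\geq\xi$, the following two statements hold.
\begin{itemize}
\item[(a)] If $i\in E$, all clear nodes on level $i$ have $\rho>2\xi-1$.
Indeed, the sibling of the entry node does, and Lemma 1(ii) applies.
\item[(b)] If $i-1\in E$, all children of clear level-$(i-1)$ nodes have
$\rho>2\xi-2$. Indeed, by (A) every node on level $i$ has $\rho<2$.
\end{itemize}
Suppose that $\sum_{i\in E}2^{-i}>\sum_{i\in E^*}2^{-i}$. The least index $j$
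at which the two sets differ then belongs to $E\setminus E^*$, so $j\neq J$.
By induction, all clear nodes on any level $i<\min\{j,J\}$ have
$\rho\geq\xi_i$: use (a) when $b_i=0$ and (b) when $b_i=1$.

If $j<J$, then $b_j=1$ and $j-1\in E$. By (b), every level-$j$ child of a
clear node has $\rho>\xi_j\geq1$, contradicting $j\in E$. If $j>J$, then
$J\in E$. By (a), the clear nodes on level $J$ have
$\rho>2\xi_{J-1}-1\geq2$. Since all nodes on level $J+1$ have $\rho<2$, these
clear nodes are leaves, which again contradicts $j\in E$. This proves the
upper bound.

For the converse, suppose first that $J$ is finite, and form a tree with one
sibling pair on each of the levels $1,\dots,J$. On level $i<J$, take a leaf
with $\rho=1+b_i$ and a non-terminal node with $\rho=\xi_i$. On level $J$,
take two leaves with $\rho=1$ and $\rho=2\xi_{J-1}-1$. The value at each
parent is the mean of the values at its children. On levels $1,\dots,J-1$ all
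values lie in $[1,2]$, and the least value on level $J-1$ is $\xi_{J-1}$.
Hence no value exceeds twice a value on the preceding level, and the sibling
property holds. The leaves with $\rho=1$ have total probability
$2^{-m}(2-\tau(m))$.

For arbitrary $m$, carry out this construction with a parameter $m'>m$ whose
$J$ is finite. Such parameters are dense. The leaves of ratio $2^{-m'}$ have
property $X_m^-$, so $P_m^-\geq2^{-m'}(2-\tau(m'))$. Each binary digit is a
right-continuous function, and hence so is $\tau$. Now let $m'\downarrow m$.
\hfill$\Box$

We turn to long codewords. The next lemma is the Fibonacci argument of
\cite{Katona}, with the sibling's probability and a full level taken into
account.

{\it Lemma 2\/}: Let level $h\geq0$ be full, and put $G_j=2^hF_j+F_{j-1}$ for
$j\geq0$. If two siblings on level $h+k$, $k\geq1$, have probabilities $p$
and $q$, then
\begin{equation}\label{G}
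G_kp+G_{k-1}q\leq1.
\end{equation}
If level $h$ contains a leaf, then also
\begin{equation}\label{F}
F_kp+F_{k-1}q\leq p_{\max}.
\end{equation}

{\it Proof\/}: Let $a_0=p$, and let $a_j$ be the probability of the ancestor
$j$ levels up, so that $a_1=p+q$. Applying (A) to the sibling of that
ancestor gives $a_{j+1}\geq a_j+a_{j-1}$. Hence $a_j\geq F_{j+1}p+F_jq$. By
(A) again, every node on level $h$ has probability at least $a_{k-1}$. This
gives (\ref{F}). It also gives $a_k+(2^h-1)a_{k-1}\leq1$, which implies
(\ref{G}). \hfill$\Box$

{\it Lemma 3\/}: Let the first entry node for $X_m^+$ be on level $n$ and
have probability $p$, and let its sibling have probability $q$. Suppose that
$0\leq H_0\leq H_1$, $H_1>0$, and $H_{j+1}=H_j+H_{j-1}$ for $j\geq1$. If, for
some $k\geq3$,
\[
H_kp+H_{k-1}q\leq1\qquad\mbox{and}\qquad 2^{n-1}/H_{k-1}\leq2^m,
\]
then $P_m^+<p+q/2$.

{\it Proof\/}: Put $u=2^{m-n}$. Then $p>u$ and $1\leq2uH_{k-1}$, so
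\[
H_{k-1}q<(2H_{k-1}-H_k)u=H_{k-3}u\leq H_{k-1}u/2.
\]
Thus $q<u/2$. Let $y$ be the sibling of the first entry node. By Lemma 1(i)
and (ii), any other pair on level $n$ with a clear parent would have total
probability at most $2q<p$. Its parent would then violate (A). All later
entry nodes therefore descend from $y$.

The children of $y$ have probability less than $u/2$. A grandchild of $y$ is,
by (A), at most as probable as either child, so its probability is at most
$q/2<u/4$. None of these nodes has property $X_m^+$. If there is a second
entry node, its parent must lie in the subtree of a grandchild of $y$, and so
has probability at most $q/2$. Apply Lemma 1(iv) to the second entry node.
\hfill$\Box$

{\it Definition\/}: For $0<q\leq p$ and $n\geq1$, the weighted tree
$T_n(p,q)$ is built as follows. Put $a_j=F_{j+1}p+F_jq$. Join two leaves of
weights $p$ and $q$. Then, for $j=1,\dots,n-1$, join the current root, which
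has weight $a_j$, to a new leaf of weight $a_{j-1}$.

This tree has total weight $a_n$, and its first two leaves are on level $n$.
Listing the nodes level by level shows that it has the sibling property.

{\it Theorem 2\/}: Let $m\geq0$, and let $L$ be the least positive integer
with $2^L/F_{L+1}>2^m$. Then $P_m^+<1/F_{L+1}$ for every source, and
\[
\sup P_m^+=\frac1{F_{L+1}}.
\]

{\it Proof\/}: Let $n,p,q$ be as in Lemma 3. Lemma 1(iv) gives $P_m^+<p+q$.
This proves the bound for $m<1$, where $L=1$. Let $m\geq1$, so that $L\geq3$.
By (\ref{G}) with $h=0$,
\[
F_{n+1}p+F_nq\leq1.
\]
Thus $2^m<2^np<2^n/F_{n+1}$, and so $n\geq L$. If $n>L$, then
$P_m^+<p+q\leq1/F_n\leq1/F_{L+1}$. If $n=L$, the minimality of $L$ allows us
to apply Lemma 3 with $H_j=F_{j+1}$ and $k=L$. Since $F_{L+1}\leq2F_L$, we
obtain $P_m^+<p+q/2\leq1/F_{L+1}$.

Conversely, take $T_L(p,q)$ with total weight $1$, and let $q\to0$. Then
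$p\to1/F_{L+1}$, and the level-$L$ letter of probability $p$ eventually has
property $X_m^+$. \hfill$\Box$

In the worst case, then, all overlong codewords together are no more probable
than a single one can be. To compare with (\ref{old}), let $m\geq1$.
Induction gives $F_{L+1}\geq3g^{L-3}$ for $L\geq3$, and therefore
\[
2^{cm}P_m^+<\frac{(2^L/F_{L+1})^c}{F_{L+1}}
=\Bigl(\frac{g^L}{F_{L+1}}\Bigr)^{1+c}
\leq\Bigl(\frac{g^3}{3}\Bigr)^{1+c}\approx3.09.
\]
Letting $2^m\uparrow8/3$ shows that this constant is the best one for the
range $m\geq1$. The corresponding constant in (\ref{old}) is about $93.1$.

{\it Definition\/}: Given $m\geq2$ and $0<\beta\leq1$, put
\[
\mu(h,k)=\min\Bigl\{\frac1{2^hF_k+F_{k-1}},\ \frac{\beta}{F_k}\Bigr\}.
\]
A pair of integers $h\geq1$, $k\geq3$ is {\it admissible\/} if
$2^{h+1}\beta\geq1$ and $2^{h+k}\mu(h,k)>2^m$.

Admissible pairs exist, because $2^k/F_k\to\infty$. Since
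$\mu(h,k)\leq2^{-h}/F_k$, one of them maximizes $\mu$.

{\it Theorem 3\/}: For $m\geq2$ and $0<\beta\leq1$,
\[
\sup_{p_{\max}\leq\beta}P_m^+=\max\{\mu(h,k):(h,k)\mbox{ admissible}\}.
\]

{\it Proof\/}: Let $p_{\max}\leq\beta$, and let $h$ be the shortest codeword
length. Levels $0,\dots,h$ are full, and level $h$ contains a leaf. Each node
on level $h$ has probability at most $2\beta$, so $2^{h+1}\beta\geq1$.
Applying (\ref{G}) to the full levels with $k=1,2$ gives
\begin{equation}\label{top}
r<2\mbox{ on levels }0,\dots,h+1,\qquad r<4\mbox{ on level }h+2.
\end{equation}
With $n,p,q$ as in Lemma 3, it follows that $k=n-h\geq3$.

By Lemma 2, both sequences $H_j=G_j$ and $H_j=F_j/\beta$ satisfy
$H_kp+H_{k-1}q\leq1$. Both also satisfy $H_{k-1}\leq H_k\leq2H_{k-1}$, and
$\mu(h,j)$ is the smaller of the two values of $1/H_j$. Hence
\[
p+q\leq\mu(h,k-1),\qquad p+q/2\leq\mu(h,k).
\]
Since $2^np>2^m$, the pair $(h,k)$ is admissible. If
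$2^{n-1}\mu(h,k-1)\leq2^m$, Lemma 3 applies to one of the two sequences and
gives $P_m^+<\mu(h,k)$. Otherwise $k-1\geq3$, because $2^{h+2}\mu(h,2)<4$.
Then $(h,k-1)$ is admissible, and Lemma 1(iv) gives $P_m^+<\mu(h,k-1)$. This
proves the upper bound.

For the converse, fix an admissible pair $(h,k)$ and put $K=2^h$. For small
$q>0$, let $p$ be the largest number satisfying both (\ref{G}) and
$F_kp+F_{k-1}q\leq\beta$. Then $p\to\mu(h,k)$ as $q\to0$. The root of
$T=T_{k-1}(p,q)$ has weight $w=a_{k-1}$, and its other nodes have weight at
most $v=a_{k-2}$. From $a_{k-3}\leq a_{k-2}\leq2a_{k-3}$ we get
$w/2\leq v\leq2w/3$. The two conditions on $p$ read
\[
Kw+v\leq1,\qquad w\leq\beta,
\]
and one of them is an equality. As $2K\beta\geq1$, the integer
$M=\lceil1/w\rceil$ has the form $K+d$ with $1\leq d\leq K$.

We choose $M$ weights in $[v,w]$ with sum $1$, of which at most $2d-1$ differ
from $w$. If $d=1$, take $K$ weights $w$ and one weight $1-Kw$. If $d\geq2$,
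take $M-3$ weights $w$ and three weights $w-(Mw-1)/3\in(2w/3,w]$.

Place the $2d$ smallest weights as leaves on level $h+1$, paired in sorted
order. At least one of them equals $w$. Place the other $K-d$ weights, which
all equal $w$, as leaves on level $h$. That level now has $K$ nodes, with
weights in $[w,2w]$. Pair them in sorted order, and continue in this way up
to the root. On each of these levels the weights differ by a factor of at
most $2$, so every parent is at least as heavy as every node one level down.
Thus the tree has the sibling property.

Finally, replace a level-$(h+1)$ leaf of weight $w$ by $T$. The added nodes
weigh at most $v$ and all others weigh at least $v$, so the sibling property
persists. The result is a Huffman tree with $p_{\max}\leq\beta$ and a letter
of probability $p$ on level $h+k$. For small $q$, this letter has property
$X_m^+$. \hfill$\Box$

{\it Theorem 4\/}: For every source and every $m\geq1$,
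\[
P_m^+<p_{\max}\min\{1,\,2^{-c(m-2)}\},\qquad P_m^-<2p_{\max}2^{-m}.
\]
For $m\geq\log3$, the second bound improves to $P_m^-<p_{\max}2^{-m}$. In
particular, $P_1^++P_1^-<2p_{\max}$.

{\it Proof\/}: Let $h$ be the shortest codeword length. By (\ref{top}), which
does not depend on $m$, the first entry node for $X_m^+$ is on a level $h+k$
with $k\geq2$. Lemma 1(iv) and (\ref{F}) give $P_m^+<p+q\leq p_{\max}$.

For $m\geq2$, apply Theorem 3 with $\beta=p_{\max}$. Since $F_k\geq g^{k-2}$,
every admissible pair satisfies $2^m<2^k/F_k\leq4(2/g)^{k-2}$. Hence
$2^{c(m-2)}<g^{k-2}\leq F_k$, and the value of $\mu$ at this pair is at most
$p_{\max}/F_k<p_{\max}2^{-c(m-2)}$.

Now let the first entry node $x$ for $X_m^-$ be on level $n$, with
probability $p$ and with a sibling of probability $q$. If
$2^{1-n}\leq p_{\max}$, Lemma 1(iii) gives both bounds on $P_m^-$. Suppose
that $p_{\max}<2^{1-n}$. Then the leaves on levels $j<n$ have ratio less than
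$1$. So do $x$ and the non-terminal nodes on level $n$, whose ratios are at
most $2r(x)$. The root's ratio $1$ is a mean, with positive weights, of the
ratios of the leaves on levels $j<n$ and of all nodes on level $n$. Some leaf
$z$ on level $n$ must therefore have $r(z)>1$. Thus $2^{-n}<p_{\max}$, and
Lemma 1(iii) gives $P_m^-<2p_{\max}2^{-m}$.

If there is a second entry node, some clear node on level $n$ is
non-terminal, and Lemma 1(ii) gives $q\leq2p$. Then, by (A),
\[
2^{-n}<p(z)\leq p+q\leq3p<3\cdot2^{-n-m},
\]
so $m<\log3$. For $m\geq\log3$ we conclude that
$P_m^-\leq p<p_{\max}2^{-m}$. \hfill$\Box$

The bound on $P_m^+$ has the right order in both variables. For $m\geq2$,
choose $h\geq1$ in Theorem 3 with $1\leq2^h\beta\leq2$. Up to absolute
constant factors, $\mu(h,k)$ is $\beta g^{-k}$, and the least admissible $k$
has $(2/g)^k$ of order $2^m$. The supremum is therefore of order
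$\beta2^{-cm}$.

For $1\leq m<2$, the supremum of $P_m^+/p_{\max}$ is exactly $1$. To see
this, form a full level $h$ from the root of $T_2(p,q)$ and $2^h-1$ leaves of
weight $p+q$. As $q\to0$, the letter of probability $p$ on level $h+2$ has
$p/p_{\max}\to1$ and ratio tending to $4/(1+2^{-h})$, which exceeds $2^m$ for
large $h$. The constant in $P_m^-<p_{\max}2^{-m}$ is also optimal. Take one
letter of probability just below $2^{-n-m}$ and $2^n-1$ further letters of
equal probability. All lengths are then $n$, and we may let $n\to\infty$.

{\it Theorem 5\/}: For every source and every Huffman code for it, there is a
$\delta\in[0,1]$ such that
\[
-\delta\leq l_i+\log p_i\leq1-\delta
\]
outside a set of letters of total probability less than $3p_{\max}$.

{\it Proof\/}: Let $h$ be the shortest codeword length. Let $s$ be the second
smallest probability on level $h$, counted with multiplicity, and put
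$w=\min\{s,p_{\max},2^{-h}\}$. The smallest probability on level $h$ is at
most $w$. By (A), so is the probability of every deeper node.

Every node on level $h$ has probability at most $2w$. For non-terminal nodes
this follows from the preceding bound. A leaf on level $h$ has probability at
most $p_{\max}$, and at most $2^{1-h}$ by (\ref{top}). By (B), some pair on
level $h$ has total probability at most $2s$, so by (A) the leaf's
probability is at most $2s$ as well. Summing over level $h$ gives
$2^{h+1}w\geq1$. Thus $\delta=-\log(2^hw)$ lies in $[0,1]$.

All ratios on levels $h$ and $h+1$ are at most $2^{1-\delta}$. By averaging,
the same holds on levels $0,\dots,h-1$. The first entry node for
$X_{1-\delta}^+$ is therefore on level $h+2$ or deeper, and Lemma 1(iv) gives
$P_{1-\delta}^+<w$.

Since $w\leq s$, at most one node on level $h$ has property $X_\delta^-$. A
letter with this property lies either in the subtree of that node, or in the
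subtree of a deeper node that has the property while its parent does not. By
Lemma 1(i), $P_\delta^-<\sum_{n\geq h}2^{-n-\delta}=2w$. The two tails add up
to less than $3w\leq3p_{\max}$. \hfill$\Box$

Uniform sources show that the interval in Theorem 5 cannot be shortened and
that Theorem 4 needs $m\geq1$. With $N=t\,2^j$ equiprobable letters, $1<t<2$,
the ratios $1/t$ and $2/t$ occur with probabilities $2/t-1$ and $2-2/t$,
however large $j$ is. The exact suprema under the constraint
$p_{\max}\leq\beta$ are not determined here for $P_m^-$, or for $P_m^+$ with
$m<2$.

}

\section*{Acknowledgements}

The problem, the properties $X_m^\pm$, and the idea of examining the node
with property $X_m^+$ nearest the root are due to Schack \cite{Schack}. The
Fibonacci recursion along a path and the associated extremal trees go back to
Katona and Nemetz \cite{Katona}. The use of the last full level to bring in
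$p_{\max}$ follows Gallager \cite{Gallager}. Comparisons between
probabilities of sets of Huffman nodes, related to Lemma 1(iv), appear in
work on competitive optimality \cite{Immorlica,Congero}.

\end{document}
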